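# Time-varying distributed scheme for intersections of convex sets within a constant factor of the minimum time

Claude

*Autonomous unpublished manuscript*

Dear editor,

Steering a network of agents to a common point of their private convex sets is a basic task in distributed control. Nedić et al. [1] and Shi et al. [2] solved it asymptotically by combining consensus with projections. Cortés [3] obtained finite-time consensus from signed gradient flows, and Zhou et al. [4] solved linear equations over a network in finite time. Chen et al. [5] drove each agent into its own set in fixed time. The closest result is due to Yang et al. [6]. For compact convex sets whose intersection has an interior point, their signum and projection law reaches consensus in the intersection in finite time on a connected undirected graph. They do not compare its settling time with the best possible one.

Minimum-time rendezvous has been studied without private constraints. Notarstefano and Bullo [7] obtained constant-factor approximations by exchanging enclosing shapes. Hu and Chen [8] computed an optimal meeting point by alternating projections before moving the agents. Both methods use messages and internal variables.

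This study compares the settling time with the minimum time $T^*$ of a centralized controller that knows all the sets and obeys the same speed limit. The sets need only be closed and convex with a common point. On a fixed connected undirected graph, we give a memoryless position feedback that meets any prescribed deadline $T\geqslant T^*/(1-\varepsilon)$. Without a deadline, it keeps the agents in consensus in the intersection from time $9T^*$ on. These factors are independent of the dimension, the network and the sets, and we know of no earlier bound of this kind. The law needs a common clock, linear minimization over a part of each private set, and a gain that depends on the dimension and the network size.

We also prove lower bounds in dimension $n$. A memoryless law that sees the sets only through projections of the current positions, such as that of [6], loses a factor of at least $\sqrt{n-1}/2$. A time-invariant memoryless law whose solutions are preserved under limits of the sets loses a factor $\Omega(\sqrt{\ln n})$.

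*Problem formulation and main results.* Consider $N\geqslant2$ agents

$$\dot x_i(t)=u_i(t)\in\mathbb R^n,\qquad \|u_i(t)\|\leqslant1,\qquad i=1,\dots,N, \tag{1}$$

where the norm is Euclidean. Agent $i$ knows a closed convex set $X_i$, with projection $P_{X_i}$, and $X=\bigcap_iX_i$ is nonempty. Define

$$\rho(x)=\min_{z\in X}\max_i\|x_i-z\|,\qquad T^*=\rho(x(0)). \tag{2}$$

The function $\rho$ is convex and is 1-Lipschitz for the norm $\max_i\|x_i\|$. It vanishes exactly when the agents agree on a point of $X$. Hence no control achieves this before $T^*$, while straight motion to a minimizer in (2) achieves it at $T^*$.

Let $\mathcal G$ be a fixed connected undirected graph with edge set $\mathcal E$ and neighbor sets $N_i$. Put $M=2N^3$, and let $h$ be the odd, continuous, 1-periodic function with

$$h(\theta)=\min\{\theta,\,M(1/2-\theta)\},\qquad 0\leqslant\theta\leqslant1/2.$$

It acts on vectors componentwise. Put $g(\lambda)=\lambda/\sqrt{nN\|\lambda\|}$ and $g(0)=0$. Given $\varepsilon\in(0,1/2]$, a gain $\omega>0$ and a time to go $\tau=\tau(t)>0$, the control law is

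$$\begin{aligned}
\lambda_i&=\sum_{j\in N_i}h\big(\omega(x_i-x_j)/\tau\big),\\
r_i&=\max\{(1-\varepsilon/2)\tau,\ \|x_i-P_{X_i}(x_i)\|\},\\
s_i&\in\arg\min\{\lambda_i^{\rm T}s:\ s\in X_i,\ \|s-x_i\|\leqslant r_i\},\\
u_i&=\Big(1-\frac\varepsilon2\Big)\frac{s_i-x_i}{r_i}-\frac\varepsilon2\,g(\lambda_i).
\end{aligned}\tag{3}$$

Since $\|\lambda_i\|\leqslant nN$, we have $\|u_i\|\leqslant1$ for every $\omega$. Far from $X_i$, the first term of $u_i$ is the normalized projection term of [6].

A solution is an absolutely continuous function that satisfies (1) and (3) almost everywhere (a.e.) for some choice of minimizers. The constraint set defining $s_i$ depends continuously on $\tau$, on $x_i$, and on $X_i$ in the Hausdorff metric. Indeed, either $X_i$ meets the open ball, or the constraint set is the single point $P_{X_i}(x_i)$. Thus the set of admissible velocities is bounded, nonempty and convex, and its graph is closed jointly in these variables.

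For such a differential inclusion, solutions exist from every initial condition, and locally uniform limits of solutions solve the limiting inclusion [9, Chapters 1 and 2]. Our solutions include all Filippov solutions of every measurable tie-breaking rule.

**Theorem 1.** Let the sets $X_i$ be closed and convex with $X\neq\emptyset$, and let $\mathcal G$ be fixed, undirected and connected. Suppose that

$$\omega\geqslant 64\,nN^3Q/\varepsilon^2, \tag{4}$$

where $Q=nN$ if $\mathcal G$ is a tree and $Q=5^{n|\mathcal E|}$ otherwise. Every solution of (1) and (3) has the following properties.

(i) Let $T>0$, take $\tau=T-t$ for $t<T$, and set $u_i=0$ afterward. If $T^*\leqslant(1-\varepsilon)T$, there is $x^*\in X$ such that $x_i(t)=x^*$ for all $i$ and all $t\geqslant T$.

(ii) Take $\tau=4^{k+1}-t$ on $[4^k,4^{k+1})$, $k\in\mathbb Z$. Then, for every initial state,

$$x_1(t)=\dots=x_N(t)\in X\qquad\text{for all } t\geqslant\frac{16}{2-3\varepsilon}\,T^*.$$

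For $\varepsilon\leqslant1/14$ the factor is less than $9$.

*Proof.* The idea is that the scaled relative positions stay at critical points of a periodic potential, except on a short set of times. While they stay there, all agents aim at the same point of $X$.

*Step 1: the potential.* Let $\phi(\theta)=\int_0^\theta h$. This function is even, 1-periodic and $C^1$, with $0\leqslant\phi\leqslant1/8$. For $w=(w_1,\dots,w_N)\in\mathbb R^{nN}$, define

$$J(w)=\sum_{\{i,j\}\in\mathcal E}\sum_{l=1}^n\phi(w_{il}-w_{jl})\in[0,\,nN^2/16].$$

We claim that $J$ has countably many critical points up to a common translation of the $w_i$. We also claim that there is a set $C\subset\mathbb R$ with at most $Q$ elements such that

$$\|\nabla J(w)\|^2\geqslant2N^{-2}\operatorname{dist}(J(w),C)\qquad\text{for all }w. \tag{5}$$

The nonzero eigenvalues of the Laplacian $L$ of any graph on $N$ vertices lie in $[N^{-2},N]$. The upper bound follows by comparison with the complete graph. For the lower bound, let $v$ be a zero-sum vector on one component. Apply the Cauchy–Schwarz inequality along a path from an entry of largest modulus to an entry of opposite sign. This gives $\|v\|^2\leqslant N\|v\|_\infty^2\leqslant N^2v^{\rm T}Lv$.

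For each edge and each coordinate, choose a maximal closed interval on which $h$ is affine. Call the set of $w$ whose differences lie in the chosen intervals a cell. Countably many cells cover $\mathbb R^{nN}$. On a cell, $J=q$ and $\nabla J=\nabla q$ for a quadratic polynomial $q$ in the differences.

The Hessian of $q$ has one block $H=L_+-ML_-$ for each coordinate. Here $L_+$ and $L_-$ are the Laplacians of complementary subsets of $\mathcal E$. Given $v\perp\mathbf 1$, write $v=v_0+v_1$ with $v_0\in\ker L_-$ and $v_1\perp\ker L_-$. Both parts are orthogonal to $\mathbf 1$. Since $L_++L_-$ is the Laplacian of the connected graph $\mathcal G$,

$$\begin{aligned}(v_0-v_1)^{\rm T}Hv&=v_0^{\rm T}Hv_0-v_1^{\rm T}Hv_1\\&\geqslant N^{-2}\|v_0\|^2+(MN^{-2}-N)\|v_1\|^2\geqslant N^{-2}\|v\|^2.\end{aligned}$$

As $\|v_0-v_1\|=\|v\|$, we get $\|Hv\|\geqslant N^{-2}\|v\|$. So $q$ has exactly one critical point up to translation, which proves the first claim. Moreover, its critical value $c_q$ satisfies

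$$|q(w)-c_q|\leqslant N^2\|\nabla q(w)\|^2/2.$$

The function $J$ is $\mathbb Z^{nN}$-periodic. Since $h$ has five affine pieces on $(-1,1)$, at most $5^{n|\mathcal E|}$ cells cover $[0,1)^{nN}$. Their values $c_q$ form a set $C$ satisfying (5).

For a tree, the incidence matrix is injective on edge vectors, and the eigenvalue bound gives

$$\|\nabla J(w)\|^2\geqslant N^{-2}\sum_{\{i,j\}\in\mathcal E}\sum_lh(w_{il}-w_{jl})^2.$$

On rising pieces $\phi=h^2/2$, and on falling pieces $\phi(1/2)-\phi=h^2/(2M)$. Hence (5) holds with $C=\{k\phi(1/2):k=0,\dots,n(N-1)\}$, which has at most $nN$ elements.

*Step 2: the time spent away from critical points.* Consider case (i). Put $V(t)=\rho(x(t))/\tau$, so that $V(0)\leqslant1-\varepsilon$. Let $[0,t_1)\subset[0,T)$ be the maximal initial interval on which $V<1-\varepsilon/2$. On this interval $r_i=(1-\varepsilon/2)\tau$, and a minimizer $z=z(t)$ in (2) belongs to all $N$ constraint sets in (3).

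Set $w_i=\omega x_i/\tau$. Then $\lambda=(\lambda_1,\dots,\lambda_N)=\nabla J(w)$, and

$$\dot w_i=\frac{\omega}{\tau^2}s_i-\frac{\varepsilon\omega}{2\tau}g(\lambda_i). \tag{6}$$

Since $h$ is odd, $\sum_i\lambda_i=0$. The choice of $s_i$ therefore gives $\sum_i\lambda_i^{\rm T}s_i\leqslant\sum_i\lambda_i^{\rm T}z=0$. Using $\sum_i\|\lambda_i\|^{3/2}\geqslant\|\lambda\|^{3/2}$, we obtain

$$\dot J\leqslant-\frac{\varepsilon\omega}{2\tau\sqrt{nN}}\|\lambda\|^{3/2}\qquad\text{a.e.} \tag{7}$$

Let $A=\{t<t_1:\lambda(t)\neq0\}$. On $A$, divide (7) by $\|\lambda\|^{3/2}$ and use (5). The function $J(w(t))$ is nonincreasing and locally absolutely continuous, so the substitution $y=J(w(t))$ gives

$$\int_A\frac{{\rm d}t}{\tau}\leqslant\frac{2\sqrt n\,N^2}{\varepsilon\omega}\int_0^{nN^2/16}\operatorname{dist}(y,C)^{-3/4}\,{\rm d}y.$$

For any $y_0$, the integral of $|y-y_0|^{-3/4}$ over an interval of length $\ell$ is at most $8\ell^{1/4}$. Summing over $y_0\in C$ and using (4), we find

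$$\int_A\frac{{\rm d}t}{\tau}\leqslant\frac{8Q\,n^{3/4}N^{5/2}}{\varepsilon\omega}\leqslant\frac\varepsilon8. \tag{8}$$

*Step 3: the motion at critical points.* By Step 1, each difference $w_i-w_j$ takes countably many values on $[0,t_1)\setminus A$. The derivative of a locally absolutely continuous function vanishes a.e. on each of its level sets. Hence $\dot w_i=\dot w_j$ a.e. outside $A$.

At such times $\lambda=0$, so (6) shows that all the $s_i$ equal one point $s$. This point lies in $X$, and $\dot x_i=(s-x_i)/\tau$. Since $\rho(s,\dots,s)=0$, convexity gives

$$\rho(x+\delta\dot x)\leqslant(1-\delta/\tau)\rho(x),\qquad0\leqslant\delta\leqslant\tau.$$

It follows that $\dot V=(\dot\rho+V)/\tau\leqslant0$ a.e. outside $A$. On $A$, the speed limit gives $\dot\rho\leqslant1$ and thus $\dot V\leqslant2/\tau$. By (8),

$$V(t)\leqslant1-\varepsilon+\varepsilon/4<1-\varepsilon/2\qquad\text{on }[0,t_1).$$

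By continuity $t_1=T$. Thus $\rho(x(t))\leqslant T-t$, so $\rho(x(T))=0$ and (i) follows.

If $\rho(x(0))=0$, then $J(w(0))=0$, and (7) keeps $J$ at its minimum. In that case $A$ is empty and $\rho(x(t))=0$ on all of $[0,T]$.

*Step 4: no deadline.* Solutions in (ii) exist as limits of solutions started from $x(0)$ at times $4^k$, $k\to-\infty$. Stage $k$ has length $3\cdot4^k$, and $\rho(x(4^k))\leqslant T^*+4^k$. So (i) applies to this stage whenever $T^*\leqslant(2-3\varepsilon)4^k$. Then $\rho(x(4^{k+1}))=0$, and $\rho$ remains zero by the last paragraph of Step 3.

If $T^*>0$, the least such $k$ satisfies $4^{k+1}<16T^*/(2-3\varepsilon)$. If $T^*=0$, every $k$ qualifies. This proves (ii). ∎

**Remark 1.** The linear minimization in (3) comes from Frank and Wolfe [10]. Chen et al. [11] used it in an asymptotically convergent distributed flow with a common constraint set. Scaling by the time to go is familiar from prescribed-time control [12], and periodic couplings from synchronization on the circle [13]. Step 2 is a Łojasiewicz-type argument [14], and Step 4 uses the standard device of geometrically growing guesses.

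The loss $\varepsilon$ and the gain $\omega$ disappear if each agent knows its own initial position and those of its neighbors. The network may then be directed and switching, with weights $a_{ij}(t)\geqslant0$. Put $p_i=x_i-(1-t/T)x_i(0)$ and $Y_i=\{s\in X_i:\|s-x_i(0)\|\leqslant T\}$. On $[0,T]$, use

$$\lambda_i=\sum_ja_{ij}(t)(p_i-p_j),\qquad s_i\in\arg\min_{s\in Y_i}\lambda_i^{\rm T}s,\qquad u_i=\frac{s_i-x_i(0)}T. \tag{9}$$

This is a continuous-time form of the dual subgradient method with primal averaging [15]. It satisfies $\|u_i\|\leqslant1$, and solutions exist as before whenever the $Y_i$ are nonempty.

**Theorem 2.** Suppose that the weights are piecewise constant, with finitely many switches on $[0,T]$, and that the digraph is strongly connected at all times. If $T>0$ and $T\geqslant T^*$, every solution of (1) and (9) satisfies $x_1(T)=\dots=x_N(T)\in X$.

*Proof.* Since $T\geqslant T^*$, there is $z\in\bigcap_iY_i$. We have $p_i(0)=0$ and $\dot p_i=s_i/T$, so $x_i(T)=p_i(T)\in Y_i$ by convexity. It remains to show that agreement of the $p_i$ persists on each interval with constant weights.

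By strong connectivity, there are $\pi_i>0$ with $\sum_j\pi_ia_{ij}=\sum_j\pi_ja_{ji}$ for all $i$. Define the Lipschitz function

$$W(t)=\sum_i\pi_i\max_{s\in Y_i}\lambda_i(t)^{\rm T}(z-s)\geqslant0.$$

As a function of $t'$, the difference $W(t')-\sum_i\pi_i\lambda_i(t')^{\rm T}(z-s_i(t))$ is minimized at $t'=t$. Hence, a.e.,

$$\dot W=\sum_i\pi_i(z-s_i)^{\rm T}\dot\lambda_i=-\frac1{2T}\sum_{i,j}\pi_ia_{ij}\|s_i-s_j\|^2.$$

If the $p_i$ agree at the start of the interval, then $W$ starts at zero and must stay there. So all the $s_i$ agree a.e., and the $p_i$ continue to agree. ∎

**Remark 2.** Law (9) tolerates measurement errors on a fixed connected undirected graph with unit weights. Let $T\geqslant T^*$, and suppose that $s_i$ is computed from a vector within distance $\delta$ of $\lambda_i$. We still have $x_i(T)\in X_i$. The function $E=\frac12\sum_{\{i,j\}\in\mathcal E}\|p_i-p_j\|^2$ satisfies

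$$T\dot E=\sum_i\lambda_i^{\rm T}(s_i-z)\leqslant\delta\sum_i\|s_i-z\|\leqslant2N\delta T.$$

Summing along a path gives $\|x_i(T)-x_j(T)\|\leqslant\sqrt{2NE(T)}\leqslant2N\sqrt{\delta T}$, whatever the sets and the dimension.

*Lower bounds.* Let $N=2$ and $n=m+1\geqslant2$. A *memoryless law* assigns a differential inclusion $\dot x\in F(t,x)$ to each intersecting pair of compact convex sets. The inclusion must obey the speed limit and have a forward complete solution from every initial time and state. It need not be distributed. The law has *ratio* $c$ if, for every pair, every solution starting at time $0$ satisfies $\rho(x(t))=0$ for all $t\geqslant cT^*$. Necessarily $c\geqslant1$.

The law is *local* if $F(t,x)$ depends on the sets only through the maps $P_{X_i}$ in arbitrarily small neighborhoods of $x_i$. It is *closed* if, when the sets converge in the Hausdorff metric, locally uniform limits of solutions are solutions for the limiting sets. The Filippov inclusion of [6], scaled to obey the speed limit, is local. The law in Theorem 1(ii) is closed, as noted after (3).

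**Theorem 3.** Consider a memoryless law with ratio $c$ for two agents in $\mathbb R^{m+1}$.

(i) If it is local, then $c>\sqrt m/2$. This holds even if the law is given $T^*$ and is only required to work when $X$ has an interior point.

(ii) If it is closed, then $c\geqslant2-o(1)$ as $m\to\infty$. Moreover, some solution with $T^*=0$ is not constant.

(iii) If it is closed and $F$ does not depend on $t$, then $c\geqslant\sqrt{(\ln m)/20}$.

*Proof.* Write points as $(y,\xi)\in\mathbb R^m\times\mathbb R$, and start both agents at the origin.

(i) We adapt the cube construction of Friedman and Linial [16]. Let $K=[-1,1]^m$, $\eta=1/(300m)$ and $\sigma\in\{-1,1\}^m$. For $0\leqslant k\leqslant m$, put

$$D_k=\{(y,\xi)\in K\times[0,1]:\ \xi\geqslant\eta^j(1-\sigma_jy_j)\text{ for }1\leqslant j\leqslant k\}.$$

Take $X_1=K\times[0,\eta^m/4]$ and $X_2=D_m$. The intersection has interior points and contains $(\sigma,0)$, and each of its points has $\sigma_my_m\geqslant3/4$. Thus $T^*\leqslant\sqrt m$. By symmetry, $T^*$ does not depend on $\sigma$.

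Suppose that $\|v\|<m$ and $\sigma_kv_k<2/3$. Let $q^0$ and $q$ be the projections of $v$ onto the box $D_0$ and onto $D_k$. Then $\sigma_kq^0_k<2/3$ and $\|v-q^0\|<m$. Raising the last coordinate of $q^0$ by at most $2\eta$ gives a point of $D_k$. Therefore

$$\|q-q^0\|^2\leqslant\|v-q\|^2-\|v-q^0\|^2\leqslant4\eta m+4\eta^2<1/36.$$

It follows that $\sigma_kq_k<5/6$, so $q_{m+1}\geqslant\eta^k/6\geqslant2\eta^{k+1}$. Hence $q\in D_m$, and $P_{X_2}(v)=q$ does not depend on $\sigma_{k+1},\dots,\sigma_m$.

Now build a solution on the intervals $[(k-1)/2,k/2]$, $k=1,\dots,m$. At the start of interval $k$, choose $\sigma_k$ so that $\sigma_kx_{2k}\leqslant0$, where $x_{2k}$ is coordinate $k$ of agent 2. Continue the solution with the later signs provisionally equal to $1$. Throughout the interval, $\sigma_kx_{2k}\leqslant1/2$ and $\|x_2\|\leqslant m/2$. By locality, this piece is a solution for every choice of the later signs.

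At time $m/2$ we have $\sigma_mx_{2m}\leqslant1/2$, so $x_2\notin X$. Thus $m/2<cT^*\leqslant c\sqrt m$.

(ii) Now let $K=[0,1]^m$ and $\eta\in[0,1]^m$. Take $X_1=K\times\{0\}$ and

$$X_2(\eta)=\{(y,\xi)\in K\times[0,1]:\ \xi\geqslant\eta_j(1-y_j)\text{ for all }j\}.$$

This set is Hausdorff continuous in $\eta$. If exactly the first $k$ entries of $\eta$ are positive, the intersection is $\{(y,0):y\in K,\ y_1=\dots=y_k=1\}$. Let $\rho_k$ be the function (2) for this intersection. Put $I=[0,\infty)$ if $F$ does not depend on $t$, and $I=\{0\}$ otherwise. Every solution for such an $\eta$ satisfies

$$\rho_k(x(t'))=0\qquad\text{whenever }t\in I\text{ and }t'>t+c\rho_k(x(t)). \tag{10}$$

Property (10) does not involve the values of the positive entries, and it is preserved under locally uniform limits.

We claim that for each $k$ and all positive $\eta_1,\dots,\eta_k$, some solution for $(\eta_1,\dots,\eta_k,0,\dots,0)$ satisfies (10) for all the indices $k,\dots,m$. This is clear for $k=m$. To pass from $k$ to $k-1$, let $\eta_k\to0$ and use the Arzelà–Ascoli theorem and closedness.

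For $k=0$ we obtain a solution with $T^*=0$ that satisfies (10) for every index. Index $0$ gives $x_1(t)=x_2(t)=(y(t),0)$ with $y(t)\in K$. Put $b_j=1-y_j\in[0,1]$. Then

$$b_j(0)=1,\qquad\sum_j\dot b_j^2\leqslant1,\qquad\rho_k(x(t))^2=\sum_{j\leqslant k}b_j(t)^2.$$

By (10) and continuity, $b_k(c\sqrt k)=0$, so the solution is not constant. The Cauchy–Schwarz inequality gives

$$1\leqslant\Big(c\sqrt k+\frac{c^2k}2\Big)\int_0^{c\sqrt k}\frac{\dot b_k^2}{1+t}\,{\rm d}t.$$

Dividing by the first factor and summing over $k$, we get

$$\sum_{k=1}^m\frac1{c\sqrt k+c^2k/2}\leqslant\ln(1+c\sqrt m).$$

This inequality remains true when $c$ is increased. For fixed $c$, its two sides are $2c^{-2}\ln m+O(1)$ and $\frac12\ln m+O(1)$. It therefore fails for each fixed $c<2$ once $m$ is large.

(iii) Use the same solution, now with $I=[0,\infty)$. Let $t_k$ be the least time from which $\rho_k(x(t))$ remains zero. By (10),

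$$t_k-t\leqslant c\rho_k(x(t))\qquad\text{for all }t\geqslant0. \tag{11}$$

We have $t_0=0$ and $t_m\geqslant\sqrt m$. Since $\rho_{k+1}(x(t_k))\leqslant1$, we also have $t_k\leqslant t_{k+1}\leqslant t_k+c$.

If $2c\leqslant\Delta\leqslant t_m-t$, the largest $k$ with $t_k\leqslant t+\Delta$ satisfies $t_k-t\geqslant\Delta/2$. Then (11) gives $\sum_{j:\,t_j\leqslant t+\Delta}b_j(t)^2\geqslant\Delta^2/(4c^2)$. As $b_j(t)=0$ for $t\geqslant t_j$, it follows that, for $t<t_m$,

$$\sum_{j:\,t_j>t}\frac{b_j(t)^2}{(t_j-t)^2}=\int_0^\infty\frac2{\Delta^3}\sum_{j:\,t_j\leqslant t+\Delta}b_j(t)^2\,{\rm d}\Delta\geqslant\frac1{2c^2}\ln\frac{t_m-t}{2c}. \tag{12}$$

The last inequality is trivial when the logarithm is negative.

Hardy's inequality [17] states that $\int_0^\ell(f(s)/s)^2{\rm d}s\leqslant4\int_0^\ell f'(s)^2{\rm d}s$ for absolutely continuous $f$ with $f(0)=0$. Apply it to each $f(s)=b_j(t_j-s)$. It shows that the integral of the left side of (12) over $[0,t_m]$ is at most $4t_m$. Hence

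$$\frac{t_m}{2c^2}\Big(\ln\frac{t_m}{2c}-1\Big)\leqslant4t_m.$$

Since $c\geqslant1$, we conclude that $\frac12\ln m\leqslant\ln t_m\leqslant8c^2+1+\ln(2c)\leqslant10c^2$. ∎

**Remark 3.** Compared with [6], Theorem 1 drops compactness and the interior point, and it bounds the settling time by a universal multiple of the optimum. In return, (3) uses a clock, linear minimization, and relative positions rather than their signs. By Theorem 3, a memoryless law with a universal ratio needs more than local projections. If it is closed, it also needs the clock, and it cannot force every solution to be at rest from time $cT^*$ on. Accordingly, Theorem 1(ii) allows the common point to move inside $X$.

As in [6], exact convergence refers to ideal solutions of a discontinuous system. The gain (4) is polynomial if the agents use a spanning tree, and our bound is exponential otherwise. The best dimension-free ratio of a closed memoryless distributed law without a deadline lies between $2$ and $8$; we have not determined it.
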